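# On Bernstein Averaging for Controllability of Real Diagonalizable Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of linear systems driven by one common input is an infinite-dimensional control system, yet finite-dimensional tests can sometimes decide its controllability. Li, Zhang, and Tie gave such a test for time-invariant ensembles on a compact parameter set that have a real diagonal form with continuous coefficients. We give a short, self-contained proof of their criterion. Its core is one compactness argument followed by the formula for the variance of a binomial distribution, and it invokes no approximation theorem. The 2019 version of their paper also asserts the criterion for arbitrary real triangular drift. That extension is false in both directions, and we show that no test on finite subensembles can replace it. Controllability of all finite subensembles does remain necessary and sufficient when the drift has real eigenvalues and is continuously diagonalizable outside a finite set of parameters.

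## I. Introduction

Many control tasks require one signal to steer a whole family of systems whose dynamics depend on a parameter. Pulse design for inhomogeneous spin populations [2] and motion planning under model uncertainty [3] are two instances. The first question about such a family is whether every continuous profile of states can be reached up to an arbitrarily small uniform error.

For linear systems, Triggiani's extension of the Kalman condition [4] turns this question into one of polynomial approximation. Checkable conditions for various classes were found by Helmke and Schönlein [5], Li and Qi [6], and Dirr and Schönlein [7]. Li, Zhang, and Tie [1, Theorem 3] characterized the controllable ensembles among those having a real diagonal form with continuous coefficients: the inputs must separate all modes that share an eigenvalue. Their argument uses injective branches, the Stone–Weierstrass theorem, a reparameterization, and induction on the dimension. It leaves unjustified the passage from approximation on each branch to approximation on their union. The closest work to ours, and the simplest earlier proof we know, is due to Miao, Cheng, and Li [8, Theorem 3.8 and Example 3.9]. They stack the coordinates into one scalar function and quote the Stone–Weierstrass theorem for modules (see [9], [10]), which supplies the entire passage from local to global approximation.

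Here we carry out that passage directly, in a few lines. We solve the problem at each eigenvalue up to a quadratic penalty and average the solutions with binomial weights. The weights are Bernstein's [11], the quadratic majorant is the device familiar from Korovkin's theorem [12], and the stacking of coordinates is taken from [8]. Bernstein polynomials have also been used to construct ensemble inputs [13]. The simplification comes from averaging coefficients that need not depend continuously on the eigenvalue. This proves Theorems 1–3 of [1] at full strength.

One qualification is needed. The summarizing Theorem 4 of [1] adds the claim that a triangular drift may be replaced by its diagonal. **This additional claim is false, so that theorem cannot be proved as stated.** Zhang and Li later restated the criterion for diagonalizable drift and restricted the extension to what they call non-Sobolev type systems [14, Proposition 1 and Remark 1]. We prove the equivalence (ii)⇔(iii) of Theorem 4, refute both directions of its equivalence (i)⇔(ii), and give a replacement for drifts with real eigenvalues that are continuously diagonalizable outside a finite set. All references to [1] concern the arXiv version of August 2019.

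Section II treats scalar ensembles and contains the averaging argument. Section III-A deduces the main theorem. Section III-B, on which that proof does not depend, deals with non-diagonalizable drift.

## II. Uniform controllability of scalar linear ensembles

Let $K$ be a nonempty compact metric space, for instance a compact subset of $\mathbb R$. We consider

$$
\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)U(t),\qquad \beta\in K, \tag{1}
$$

where $A\in C(K,\mathbb R^{n\times n})$ and $B\in C(K,\mathbb R^{n\times m})$. The state space $C(K,\mathbb R^n)$ carries the supremum norm.

**Definition 1.** The ensemble (1) is *uniformly ensemble controllable* if, for all $X_0,X_F\in C(K,\mathbb R^n)$ and $\varepsilon>0$, there are $T>0$ and a piecewise constant $U:[0,T]\to\mathbb R^m$ such that the solution starting at $X_0$ satisfies $\|X(T,\cdot)-X_F\|_\infty<\varepsilon$. A *finite subensemble* is the restriction of (1) to a finite subset of $K$.

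### A. The reachable set

Put

$$
\mathcal L=\operatorname{span}\{A^kBc:\ k\ge0,\ c\in\mathbb R^m\}\subset C(K,\mathbb R^n).
$$

The following fact is standard [4]. We include the proof for completeness.

**Lemma 1.** *The ensemble (1) is uniformly ensemble controllable if and only if $\mathcal L$ is dense.*

*Proof:* For fixed $T>0$, the states reachable from $X_0$ form the set $e^{TA}X_0+\mathcal R_T$, where $\mathcal R_T$ is the vector space of integrals $\int_0^Te^{(T-s)A}BU(s)\,ds$. It therefore suffices to show that $\overline{\mathcal R_T}=\overline{\mathcal L}$ for every $T$.

The exponential series gives $\mathcal R_T\subset\overline{\mathcal L}$. Conversely, the input that switches from $0$ to $c$ at time $T-t$ shows that

$$
\sum_{k\ge0}\frac{t^{k+1}}{(k+1)!}A^kBc\in\mathcal R_T,\qquad 0\le t\le T.
$$

The derivatives of this curve stay in the closed subspace $\overline{\mathcal R_T}$, and at $t=0$ they are the functions $A^kBc$. $\square$

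When $K$ is finite, all these subspaces are closed, so Definition 1 reduces to classical controllability. Continuous functions take arbitrary values on a finite set. Hence every finite subensemble of a uniformly ensemble controllable system is controllable.

### B. The criterion for several inputs

For $n=1$, we write $a\in C(K,\mathbb R)$ and $b\in C(K,\mathbb R^{1\times m})$ in place of $A$ and $B$.

**Theorem 1.** *The scalar ensemble $\frac{d}{dt}x=a(\beta)x+b(\beta)U$ is uniformly ensemble controllable if and only if, for every $\eta\in\mathbb R$, the rows $b(\beta)$ indexed by $\beta\in a^{-1}(\eta)$ are linearly independent.*

In other words, each fiber $a^{-1}(\eta)$ is finite, and the matrix $D(\eta)$ formed by these rows has full row rank. This matrix is the Ensemble Controllability Gramian of [1].

*Proof:* (Sufficiency): An invertible affine change of $a$ alters neither $\mathcal L$ nor the collection of fibers, so assume $0\le a\le1$. Fix $f\in C(K,\mathbb R)$ and $\varepsilon>0$. We claim that there is $M>0$ such that every $\eta\in[0,1]$ admits a vector $c_\eta\in\mathbb R^m$ with

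$$
|f-b\,c_\eta|\le\varepsilon+M(a-\eta)^2\quad\text{on all of }K. \tag{2}
$$

If not, then for each $M=1,2,\dots$ some $\eta_M$ admits no such vector. Pass to a subsequence with $\eta_M\to\eta$. By the rank condition, there is $c$ with $bc=f$ on $a^{-1}(\eta)$; take $c=0$ if this fiber is empty. Since $c$ fails for $\eta_M$, there are points $\beta_M$ with

$$
|f(\beta_M)-b(\beta_M)c|>\varepsilon+M\big(a(\beta_M)-\eta_M\big)^2 .
$$

Pass to a further subsequence with $\beta_M\to\beta$. The left side is bounded, which forces $a(\beta)=\eta$. But then the left side tends to $0$, a contradiction. This proves (2).

For an integer $r\ge1$, let $w_k=\binom rk a^k(1-a)^{r-k}\ge0$. The total mass and the variance of the binomial distribution give

$$
\sum_{k=0}^r w_k=1,\qquad \sum_{k=0}^r w_k\Big(a-\frac kr\Big)^2=\frac{a(1-a)}r\le\frac1{4r}.
$$

Each $w_k$ is a polynomial in $a$, so $g=\sum_k w_k\,b\,c_{k/r}$ belongs to $\mathcal L$. By (2),

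$$
|f-g|\le\sum_{k=0}^r w_k\,|f-b\,c_{k/r}|\le\varepsilon+\frac M{4r}.
$$

This is less than $2\varepsilon$ for large $r$. Thus $\mathcal L$ is dense.

(Necessity): Suppose $\sum_j\gamma_jb(\beta_j)=0$ for finitely many distinct $\beta_j\in a^{-1}(\eta)$. Then $\sum_j\gamma_jg(\beta_j)=0$ for every $g=a^kbc$, and by density for every $g\in C(K,\mathbb R)$. Hence all $\gamma_j$ vanish. $\square$

**Example 1.** Let $a=\beta^2$ and $b=(1,\beta)$ on $[-1,1]$, with target $f=\sqrt[3]{\beta}$. On the fiber $\{\pm\sqrt\eta\}$, $\eta>0$, the equation $bc=f$ has the unique solution $c=(0,\eta^{-1/3})^\top$, which is unbounded as $\eta\to0$. One therefore cannot simply invert $D(\eta)$ and approximate the result by polynomials. The tolerance in (2) absorbs such collisions of branches without any case analysis.

**Remark 1.** Proofs of the module theorem used in [8] join local approximants by means of cutoff functions, which must in turn be approximated inside the algebra. The weights $w_k$ are already polynomials in $a$, and they sum exactly to one. They need no small supports, because (2) holds on all of $K$. This is why the proof requires neither cutoffs nor the Weierstrass theorem.

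## III. Uniform controllability of multi-dimensional linear ensembles

### A. Diagonalizable drift

Assume that there are invertible real matrices $P(\beta)$ for which

$$
\Lambda=P^{-1}AP=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\quad\text{and}\quad\widetilde B=P^{-1}B\quad\text{are continuous on }K. \tag{3}
$$

This is the setting of [1, Theorem 3], except that we do not assume $P$ to be continuous. Let $\tilde b_i$ be the $i$th row of $\widetilde B$, and put $K_i=\lambda_i(K)$. For $\eta\in K_i$, let $\kappa_i(\eta)$ be the cardinality of $\lambda_i^{-1}(\eta)$. When it is finite, let $D_i(\eta)$ be the matrix with rows $\tilde b_i(\beta)$, $\beta\in\lambda_i^{-1}(\eta)$.

**Theorem 2.** *Under assumption (3), the following are equivalent.*

*(i) The ensemble (1) is uniformly ensemble controllable.*

*(ii) The ensemble $\frac d{dt}Y=\Lambda Y+\widetilde BU$ is uniformly ensemble controllable.*

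*(iii) For every $(\eta_1,\dots,\eta_n)\in K_1\times\dots\times K_n$, the number $N=\sum_i\kappa_i(\eta_i)$ is finite and the system*

$$
\frac d{dt}Z_i=\eta_iZ_i+D_i(\eta_i)U,\qquad Z_i\in\mathbb R^{\kappa_i(\eta_i)},\quad i=1,\dots,n, \tag{4}
$$

*is controllable on $\mathbb R^N$.*

*(iv) For every $\eta\in\mathbb R$, the rows $\tilde b_i(\beta)$ indexed by the pairs $(\beta,i)$ with $\lambda_i(\beta)=\eta$ are linearly independent.*

*(v) Every finite subensemble of (1) is controllable.*

*Proof:* The system in (ii) is the scalar ensemble on the compact space $K\times\{1,\dots,n\}$ with

$$
a(\beta,i)=\lambda_i(\beta),\qquad b(\beta,i)=\tilde b_i(\beta).
$$

So (ii)⇔(iv) is Theorem 1.

(iii)⇔(iv): System (4) is the restriction of this scalar ensemble to $\Omega=\bigcup_i\lambda_i^{-1}(\eta_i)\times\{i\}$. Under (iv), the set $\Omega$ is finite, and Theorem 1 on $\Omega$ gives (iii). Conversely, every fiber $a^{-1}(\eta)$ lies in some such $\Omega$: take $\eta_i=\eta$ whenever $\eta\in K_i$, and choose the other $\eta_i$ arbitrarily. Theorem 1 on this $\Omega$ gives (iv).

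(i)⇒(v) was noted after Lemma 1.

(v)⇒(iv): A linear relation among the rows involves only a finite set $F$ of parameters. Over $F$, the diagonal system is similar to the original one and hence controllable. Theorem 1 on $F\times\{1,\dots,n\}$ shows that the relation is trivial.

(ii)⇒(i): The Kalman matrices $W=[B,AB,\dots,A^{n-1}B]$ and $\widetilde W=[\widetilde B,\Lambda\widetilde B,\dots,\Lambda^{n-1}\widetilde B]$ satisfy $W=P\widetilde W$. By (ii), $\widetilde W(\beta)$ has rank $n$ for every $\beta$. Therefore $P=W\widetilde W^\top(\widetilde W\widetilde W^\top)^{-1}$ is continuous. The map $Y\mapsto PY$ is then an automorphism of $C(K,\mathbb R^n)$ that carries the system in (ii) to (1). $\square$

The equivalence (i)⇔(iii) is Theorem 3 of [1], and its case of injective eigenvalue functions is Theorem 2 there. The equivalence (ii)⇔(iii) in Theorem 4 of [1] concerns only a diagonal system, so it follows by taking $P=I$.

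### B. Non-diagonalizable drift

The remaining assertion of [1, Theorem 4] is that deleting the off-diagonal entries of a triangular drift does not affect uniform ensemble controllability. To test it, let $K=[0,1]$ and

$$
J(\beta)=\begin{bmatrix}\beta&1\\0&\beta\end{bmatrix},\qquad\text{so that}\qquad p(J)=\begin{bmatrix}p&p'\\0&p\end{bmatrix}
$$

for every polynomial $p$ with derivative $p'$. By Theorem 2, the diagonal counterpart $(\beta I,B)$ is uniformly ensemble controllable exactly when $\operatorname{rank}B(\beta)=2$ for all $\beta$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Example 2 (The diagonal test is not sufficient).** Take

$$
B_0=[\,e_2,\ Je_2\,]=\begin{bmatrix}0&1\\1&\beta\end{bmatrix},
$$

which has rank $2$ everywhere. For $(J,B_0)$, the space $\mathcal L$ consists of the functions $(p',p)^\top$. Every $f\in\overline{\mathcal L}$ therefore satisfies $\int_0^1f_1\,d\beta=f_2(1)-f_2(0)$. The constant function $e_1$ does not, so the ensemble is not uniformly ensemble controllable.

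**Example 3 (The diagonal test is not necessary).** Take $v=e_1+e_2$ and $B=[\,v,\ \beta v\,]$, which has rank $1$ everywhere. For $(J,B)$, the space $\mathcal L$ contains $Jv-\beta v=e_1$. Hence it contains $p(J)e_1=pe_1$ for every polynomial $p$, and also $p(J)v-(p+p')e_1=pe_2$. By the Weierstrass theorem, the ensemble is uniformly ensemble controllable.

Both control matrices have nonzero rows, as [1] requires. The examples thus refute Proposition 2, Corollary 2, and the equivalence (i)⇔(ii) in Theorem 4 of [1], each in both directions. A different test on finite subensembles would not help.

**Proposition 1.** *For every nonempty finite $F\subset[0,1]$, there is a polynomial matrix $B_F$, equal to $B_0$ on $F$, such that $(J,B_F)$ is uniformly ensemble controllable. Consequently, uniform ensemble controllability with drift $J$ cannot be characterized by requiring some property of each finite subensemble.*

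*Proof:* Put $q(\beta)=\prod_{s\in F}(\beta-s)$ and $B_F=[\,e_2,\ Je_2+qe_1\,]$. Then $\mathcal L$ contains $(p',p)^\top$ and $qpe_1$ for every polynomial $p$. Since $q$ divides $(q^2p)'$, it also contains $q^2pe_2$. By the Weierstrass theorem, $\overline{\mathcal L}$ contains every continuous function that vanishes near $F$, and hence every one that vanishes on $F$. By Hermite interpolation, $(p',p)^\top$ takes arbitrary values on $F$. Thus $\mathcal L$ is dense.

Each finite subensemble of the uncontrollable system $(J,B_0)$ is therefore also a subensemble of a controllable system, which proves the last assertion. $\square$

In these examples the drift has a Jordan block at every parameter. Finitely many exceptional parameters cause no such difficulty, provided the test is applied to the original system.

**Theorem 3.** *Suppose that $A(\beta)$ has real eigenvalues for all $\beta\in K$. Suppose also that there are a finite set $E\subset K$ and a continuous map $P:K\setminus E\to\mathrm{GL}(n,\mathbb R)$ with $P^{-1}AP$ diagonal. Then (1) is uniformly ensemble controllable if and only if all its finite subensembles are controllable.*

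*Proof:* Only sufficiency needs proof. Let $S$ be the finite set of eigenvalues of the matrices $A(\beta)$, $\beta\in E$. Let $F\supset E$ be the set of parameters at which $A$ has an eigenvalue in $S$.

The set $F$ is finite, by the following known argument [5]. If $m+1$ distinct parameters $\beta_j$ shared an eigenvalue, with left eigenvectors $v_j$, there would be a nontrivial relation $\sum_j\gamma_jv_jB(\beta_j)=0$. Then $\sum_j\gamma_jv_jg(\beta_j)=0$ for all $g\in\mathcal L$, contradicting controllability of that subensemble.

By hypothesis, the elements of $\mathcal L$ take arbitrary values on $F$. It therefore suffices to show that $\overline{\mathcal L}$ contains every continuous $f$ that vanishes near $F$. The eigenvalues of $A$ over the support of such an $f$ form a compact set disjoint from $S$. Choose $\chi\in C^\infty(\mathbb R)$ equal to $1$ near this set and to $0$ near $S$, and define $\chi(A)$ as in the Appendix. Then $\chi(A)f=f$. By continuity of the eigenvalues, $\chi(A)=0$ on an open set $V\supset E$.

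If $V=K$, then $f=0$. Otherwise, Theorem 2 and Lemma 1 on the compact set $K\setminus V$ give $g_k\in\mathcal L$ with $g_k\to f$ uniformly there. It follows that $\chi(A)g_k\to\chi(A)f=f$ uniformly on all of $K$. By Lemma 2 in the Appendix, each $\chi(A)g_k$ lies in $\overline{\mathcal L}$, and hence so does $f$. $\square$

**Remark 2.** Theorem 3 applies to every continuous real triangular drift whose diagonal entries are pairwise distinct outside a finite set, since back substitution gives continuous eigenvectors there. This includes the drift $\begin{bmatrix}\beta&1\\0&\beta^2\end{bmatrix}$ on $[0,1]$ in the last example of [1].

## IV. Conclusion

For ensembles having a real diagonal form with continuous coefficients, the criterion of Li, Zhang, and Tie follows from averaging the single inequality (2). For general triangular drift, their criterion fails, and so does every test on finite subensembles. Controllability of all finite subensembles is still the correct condition when the eigenvalues are real and the drift is continuously diagonalizable outside a finite set. Beyond these classes we offer no criterion other than Lemma 1.

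## Appendix: Smooth functions of the drift

Suppose that every $A(\beta)$ has real eigenvalues. For $\chi\in C^\infty(\mathbb R)$, set $\chi(A)(\beta)=h_\beta(A(\beta))$. Here $h_\beta$ is the Hermite interpolant of $\chi$, of degree less than $n$, at the eigenvalues $\mu_1,\dots,\mu_n$ of $A(\beta)$, counted with algebraic multiplicity. This definition is linear in $\chi$. By the Cayley–Hamilton theorem, it agrees with the usual one for polynomials.

**Lemma 2.** *The function $\chi(A)$ is a uniform limit on $K$ of polynomials in $A$. In particular, it is continuous and $\chi(A)\mathcal L\subset\overline{\mathcal L}$.*

*Proof:* Let $I$ be a compact interval containing all eigenvalues of all $A(\beta)$. Newton's interpolation formula gives

$$
\chi(A)(\beta)=\sum_{j=0}^{n-1}\chi[\mu_1,\dots,\mu_{j+1}]\prod_{i=1}^{j}\big(A(\beta)-\mu_iI_n\big).
$$

The divided difference of order $j$ is at most $\sup_I|\chi^{(j)}|/j!$ in absolute value. Hence

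$$
\|\chi(A)\|_\infty\le C\max_{0\le j<n}\ \sup_I|\chi^{(j)}|,
$$

with $C$ independent of $\chi$. Approximate $\chi^{(n-1)}$ uniformly on $I$ by polynomials and integrate $n-1$ times. This yields polynomials $p_k$ with $p_k^{(j)}\to\chi^{(j)}$ uniformly on $I$ for all $j<n$. The bound applied to $\chi-p_k$ finishes the proof. $\square$
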